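# How Much Does Another Station Help? Average Climate Trends in a Panel with Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Linton & Peng (2022) model a network of $N$ weather stations, observed at $T$ dates, by station-specific seasonal trends plus latent common factors. We ask how accurately the network-average change can be estimated when the trends are fixed and the loadings are random. For twice differentiable trends, smoothing over time has error $T^{-2/5}$, and regression across stations has error $N^{-1/2}$. We show that the minimax rate is $N^{-1/10}(N+T)^{-2/5}$ for $N=o(T^2)$, which beats both whenever $1\ll N\ll T$. For $\sqrt T\ll N\ll T^2$, one data-driven estimator attains the exact minimax constant for every integer smoothness, as well as a sharp efficiency bound attached to the actual trends. Its confidence interval is uniformly valid over Lipschitz trends and adapts to all higher smoothness, which is impossible for a single series.

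*Keywords:* Adaptive confidence interval; Heterogeneous trend; Interactive effects; Minimax risk

*JEL classification:* C14, C23, Q54

## 1 Introduction

Statements about a country's climate are averages over a network of stations. The stations share their weather, so one cold winter does not average out, however many of them record it. It is therefore unclear whether a larger network yields a more accurate trend.

Gao, Linton & Peng (2022, GLP hereafter) provide a model in which the question can be posed:
$$y_{it}=m_{i,j(t)}(\tau_t)+\gamma_i^\top f_t+\varepsilon_{it},\qquad i\in[N],\quad t\in[T].\tag{1.1}$$
Here $\tau_t=t/T$, the season $j(t)$ is known and has a fixed period $p$, and $m_{ij}$ is the total trend of station $i$ in season $j$. The $d$-dimensional loadings $\gamma_i$ and factors $f_t$ are unobserved. In matrix form, $Y=M+\Gamma F^\top+\mathcal E$. The "overall" findings of GLP concern the average change between two dates,
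$$\theta=N^{-1}1^\top Mc,\qquad c=e_{t_2}-e_{t_1},\tag{1.2}$$
where we take $t_2-t_1\ge c_0T$ for a fixed $c_0>0$. Their theory for this average assumes that the stations' trends differ only by constants. We let the trends be arbitrary smooth functions. As in GLP's simulation design, the trends are nonrandom and the loadings are random.

The idea is simple when $d=1$. Regressing each cross-section on a constant and the loadings returns $f_t$, plus noise, plus a combination of the stations' trends. The weights in this combination are random, so it is a smooth random curve of size $N^{-1/2}$. Such a small curve can be separated from $f_t$ with a much wider window than a trend of size one. Moreover, its covariance is proportional to the cross-sectional covariance of the trends, which the panel reveals. The leading smoothing bias thus becomes a random error whose variance can be estimated.

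Several strands of work are related. Robinson (2012) and Chen, Gao & Li (2012) estimate a trend common to all units under cross-sectional dependence. Pesaran (2006) assumes loadings independent of heterogeneous slopes, but estimates slopes on unit-specific regressors. Chernozhukov et al. (2018) average time-varying slopes of low rank, also on unit-specific regressors. Regression on loadings goes back at least to Fama & MacBeth (1973). The closest work we know is Giglio & Xiu (2021) and Giglio, Liao & Xiu (2021), who use it with latent factors and constant heterogeneous intercepts, and incur an error of order $N^{-1/2}$.

Learning time weights by regression across units appears in Arkhangelsky et al. (2021), and Shen et al. (2023) study inference with randomness in both panel dimensions. Wahba (1983) treats smoothing bias as random by means of a prior. Armstrong, Kolesár & Plagborg-Møller (2022) learn the size of a bias from the cross-section to obtain average coverage. For one series, Donoho (1994) characterises the minimax linear risk, and Low (1997) shows that uniformly valid intervals cannot adapt to smoothness.

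We make three contributions.

1. We find the minimax rate for $\theta$. The same construction removes the factors from each station's own trend estimate, however slowly $N$ grows.
2. We give an estimator and a confidence interval that need no knowledge of the smoothness or of the serial dependence.
3. We derive an efficiency bound for each array of trends, show that it is attained, and deduce the exact minimax constant among all estimators.

Section 2 contains these results, Section 3 works out two examples, and Section 4 concludes. Proofs are in the appendix.

We write $\|A\|$ and $\|A\|_2$ for the Frobenius and spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $e_t$ for a coordinate vector, and $n=N\wedge T$. A tilde denotes centring across stations, $\tilde A=(I-11^\top/N)A$. A bar denotes an average across stations, as in $\bar y=Y^\top1/N$. Limits are taken as $N,T\to\infty$, and $C$ is a constant that may change between appearances.

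## 2 Estimation Method and Theory

Fix an integer $s\ge1$ and $L>0$. Trend functions have an absolutely continuous derivative of order $s-1$, and bounds on the $s$th derivative hold almost everywhere. We use three classes.

- $\mathcal B_s(L)$ consists of the vectors $(g_{j(t)}(\tau_t))_{t\le T}$ with $|g_j^{(l)}|\le L$ for all $j$ and $0\le l\le s$. It is compact, convex and symmetric.
- $\mathcal M_s^\infty(L)$ consists of the matrices with every row in $\mathcal B_s(L)$.
- The larger class $\mathcal M_s(L)$ requires only $N^{-1}\sum_im_{ij}^{(l)}(\tau)^2\le L^2$ for all $j$, $\tau$ and $0\le l\le s$.

If $M\in\mathcal M_s(L)$, then $\bar m\in\mathcal B_s(L)$, and $AM\in\mathcal M_s(L)$ for every $N\times N$ matrix with $\|A\|_2\le1$. The Cauchy–Schwarz inequality also gives
$$\|\tilde Mu\|\le\sqrt N\max_{g\in\mathcal B_s(L)}|g^\top u|,\qquad u\in\mathbb R^T.\tag{2.1}$$

**Remark 2.1.** *Least squares does not separate the trends from the factors. In GLP's criterion (2.5), the local regressors are the same for every station. Any combination of them can be added to the factors and subtracted, with the loadings as coefficients, from the trends. The minimiser is therefore not unique.*

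*Some condition on the loadings is unavoidable. If $d=1$ and $M=\Gamma g^\top$, then $Y=\Gamma(g+F)^\top+\mathcal E$ says no more about $g$ than the single series $g+F$. This case can arise if the loadings are all equal, or if the trends may depend on them. Assumption 1 excludes both.*

For $h\in(0,1]$, let $w_h\in\mathbb R^T$ be smoothing weights such that
$$\|w_h\|^2\le \frac C{Th},\qquad\max_{g\in\mathcal B_s(L)}|g^\top(w_h-c)|\le CLh^s.\tag{2.2}$$
These are the usual properties of local polynomial weights. For an explicit choice, replace each $e_t$ in $c$ by the average of $\sum_{l=1}^s(-1)^{l-1}\binom sl e_{t\pm lpu}$ over the integers $1\le u\le Th/(3sp)$. The sign points towards the middle of the sample, and $e_t$ is kept if the range is empty. Put
$$r_s=(NT)^{-\frac s{2s+1}},\qquad \rho_s=N^{-\frac1{4s+2}}(N+T)^{-\frac s{2s+1}},$$
and let $w$ be $w_h$ at $h=(NT)^{-1/(2s+1)}$. Then $w$ has bias $O(r_s)$, and $\|w\|=O(\sqrt N r_s)$. If $N=o(T^2)$, then $r_s=o(\rho_s)$.

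Let $D$ be the $T\times(T-p)$ matrix that takes differences at lag $p$. The estimator has three steps.

(i) Let $\hat\Gamma$ be $\sqrt N$ times the $d$ leading left singular vectors of $\tilde YD$, and let $\hat F=\tilde Y^\top\hat\Gamma/N$.

(ii) Let $\hat\mu$ be the least squares coefficient of $D^\top\bar y$ on $D^\top\hat F$.

(iii) For a $T\times d$ matrix $v$, set
$$\hat\theta(v)=\bar y^\top w-\langle\hat F,\;w\hat\mu^\top-v\rangle.\tag{2.3}$$

The choice $v=w\hat\mu^\top$ merely smooths the network average. The choice $v=0$ relies wholly on the cross-sectional regression to remove the factors.

### 2.1 Asymptotic theory

**Assumption 1.**

1. *$M$ is nonrandom. The matrices $\Gamma$, $F$ and $\mathcal E$ are independent, and their laws do not depend on $M$.*
2. *The $\gamma_i$ are i.i.d. from a fixed law with mean $\mu\ne0$, covariance $I_d$ and finite fourth moments.*
3. *$f_t=\sum_u\Psi_u\eta_{t-u}$ is a fixed linear process with $\sum_u(1+|u|)\|\Psi_u\|<\infty$. The $\eta_t$ are i.i.d. and centred, with finite fourth moments. The spectral density of $f_t$ is everywhere positive definite.*
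4. *$E[\mathcal E]=0$, $\|\operatorname{Cov}(\operatorname{vec}\mathcal E)\|_2=O(1)$ and $\|\mathcal E\|_2=O_P(\sqrt N+\sqrt T)$.*

Any nonsingular covariance of the loadings can be normalised to $I_d$. The condition $\mu\neq0$ says that the factors do not average out. The errors may be heteroskedastic and weakly dependent in both dimensions.

Let $\Omega$ be the covariance operator of $F$, so that $\operatorname{Var}\langle F,v\rangle=\langle v,\Omega v\rangle$. Its eigenvalues lie in $[1/C,C]$. For $a\in\mathbb R^d$, define
$$Q(v,a)=\langle v,\Omega v\rangle+\frac1{N^2}\|\tilde M(ca^\top-v)\|^2,\qquad V(M)=\min_vQ(v,\mu).\tag{2.4}$$

In the next lemma, $\hat\Gamma$ is aligned with $\tilde\Gamma$ by the orthogonal rotation of Lemma A.2. This rotation leaves all our proposed estimators unchanged.

**Lemma 2.1.** *Let Assumption 1 hold, with $N=o(T^2)$ and $M\in\mathcal M_s(L)$. Let $a\mapsto v(a)$ be nonrandom and linear. Put $z(a)=\tilde M(ca^\top-v(a))/N$ and $\sigma^2=\max_{\|a\|=1}Q(v(a),a)$. Then*
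$$\hat\theta(v(\hat\mu))-\theta=\langle F,v(\mu)\rangle-\langle\Gamma,z(\mu)\rangle+o_P(\sigma)+O_P(r_s).$$
*The two leading terms are independent and centred, and their variances sum to $Q(v(\mu),\mu)$.*

The second term contains the stations' smoothing biases. They are multiplied by independent loadings, so they add in squares. This suggests a wide window. Let $\psi=w_H$ with $H=(N/T)^{1/(2s+1)}$ if $N\le T$, and let $\psi=0$ otherwise.

**Theorem 2.1.** *Let Assumption 1 hold, with $N=o(T^2)$.*

1. *Uniformly over $\mathcal M_s(L)$, $\hat\theta(\psi\hat\mu^\top)-\theta=O_P(\rho_s)$.*
2. *If $F$ is Gaussian, there is $\delta_0>0$ such that*
$$\liminf\ \inf_{\check\theta}\ \sup_{M\in\mathcal M_s^\infty(L)}\Pr\big(|\check\theta-\theta|\ge\delta_0\rho_s\big)\ge\tfrac14,$$
*where the infimum is over all estimators, even those that know $\Gamma$ and $\mathcal E$.*

For $s=2$ and $N\le T$, the network improves the single-series rate by the factor $N^{-1/10}$. At $N=T^{4/5}$, both standard methods have error $T^{-2/5}$, whereas $\rho_2\asymp T^{-12/25}$.

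The gain is enough to remove the factors at each station. Let $Y_i$, $M_i$, $\mathcal E_i$ and $\hat\Gamma_i$ denote $i$th rows, written as columns, and put $\hat\gamma_i=\hat\mu+\hat\Gamma_i$.

**Corollary 2.1.** *Let Assumption 1 hold, with $N=o(T^2)$, $M\in\mathcal M_s^\infty(L)$ and $Th^{2s+1}=O(1)$. For each fixed $i$,*
$$Y_i^\top w_h-(w_h-\psi)^\top\hat F\hat\gamma_i=(M_i+\mathcal E_i)^\top w_h+o_P\big((Th)^{-1/2}\big).$$

The first term on the right is the smoother applied to data with no factors. Thus a factor-free limit law, of the kind stated in GLP's Corollary 2.1, is attainable despite Remark 2.1.

### 2.2 Adaptive Inference

We now choose $v$ by minimising a sample version of (2.4). We use growth conditions familiar from Bai (2003).

**Assumption 2.** *$\sqrt T/N\to0$ and $\sqrt N/T\to0$.*

Assumption 2 is equivalent to $r_1=o((N+T)^{-1/2})$. We may therefore build $w$ with $s=1$, whatever the true smoothness.

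Split $[T]$ into $\lceil T^{1/4}\rceil$ consecutive blocks whose lengths differ by at most one. Let $\mathbb S$ be the space of $T\times d$ matrices whose columns are $p$-periodic within each block. Let $\hat\Omega$ be the block Toeplitz operator whose block at lag $u$ is
$$\Big(1-\frac{|u|}\ell\Big)_+\frac1T\sum_t\hat f_{t+u}\hat f_t^\top,\qquad \ell=\lceil n^{1/4}\rceil.$$
Solve the ridge regression
$$\hat V=\min_{v\in\mathbb S}\Big\{\langle v,\hat\Omega v\rangle+\frac1{N^2}\|\tilde Y(w\hat\mu^\top-v)\|^2\Big\}.\tag{2.5}$$
Call the minimiser $\hat v$, and put $\hat\theta_*=\hat\theta(\hat v)$. With $q_\alpha$ the $1-\alpha/2$ standard normal quantile, define
$$\mathrm{CI}=\hat\theta_*\pm q_\alpha(\hat V+\nu^2)^{1/2},\qquad\nu^2=r_1(N+T)^{-1/2}.$$
The small term $\nu^2$ protects coverage when all stations change by nearly the same amount.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and write $V=V(M)$.*

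1. *Uniformly over $\mathcal M_1(L)$,*
$$\hat\theta_*-\theta=S+o_P(\sqrt V)+O_P(r_1),\qquad\hat V^{1/2}=\sqrt V+o_P(\sqrt V)+O_P(r_1),$$
*where $E[S]=0$ and $E[S^2]=(1+o(1))V$.*
2. *If $M\in\mathcal M_1^\infty(L)$ and $V/r_1^2\to\infty$, then $\hat V/V\to_P1$ and $(\hat\theta_*-\theta)/\hat V^{1/2}\to_DN(0,1)$.*
3. *For every $L$, $\liminf\inf_{M\in\mathcal M_1^\infty(L)}\Pr(\theta\in\mathrm{CI})\ge1-\alpha$. For every $s$ and $L$, the length of $\mathrm{CI}$ is $O_P(\rho_s)$ uniformly over $\mathcal M_s(L)$.*

By Lemma A.3, the condition $V/r_1^2\to\infty$ holds whenever $\|\tilde Mc\|^2/N$, the cross-sectional variance of the stations' changes, stays away from zero.

### 2.3 Efficiency Bounds

For a sequence of classes $\mathcal C$ and numbers $R>0$, consider the truncated risk
$$\mathcal R_b(\check\theta)=\sup_{M\in\mathcal C}E\big[b\wedge\{(\check\theta-\theta)^2/R\}\big].$$
We call $R$ a *lower bound on* $\mathcal C$ if $\lim_{b\to\infty}\liminf\inf_{\check\theta}\mathcal R_b(\check\theta)\ge1$. An estimator *attains* $R$ on $\mathcal C$ if $\limsup\mathcal R_b\le1$ for every $b$.

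Given an array $M_0$ with average $\bar m_0$, let
$$\mathcal N(M_0)=\{1\bar m_0^\top+A\tilde M_0:\ \|A\|_2\le1\}.$$
This class contains $M_0$. Its members deviate from $\bar m_0$ through the same shapes as $M_0$, with no greater dispersion. It involves no smoothness parameter.

**Theorem 2.3.** *Let Assumption 1 hold with $F$ Gaussian, and let $M_0$ be any sequence with $V(M_0)>0$. Then $V(M_0)$ is a lower bound on $\mathcal N(M_0)$. If also Assumption 2 holds, $M_0\in\mathcal M_1(L)$ and $V(M_0)/r_1^2\to\infty$, then $\hat\theta_*$ attains it.*

Thus knowing the shapes of the trends, the loadings and $\Omega$ would not lower the risk over this class.

**Corollary 2.2.** *Let Assumption 1 hold with $F$ Gaussian and $N=o(T^2)$. Put $R=\sup_{M\in\mathcal M_s(L)}V(M)$.*

1. *$R\asymp\rho_s^2$, and $R$ is a lower bound on $\mathcal M_s(L)$. Under Assumption 2, the same estimator $\hat\theta_*$ attains it for every $s$ and $L$.*
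2. *If $d=1$, then*
$$R=\mu^2\max_{g\in\mathcal B_s(L)}\frac{(g^\top c)^2}{N+g^\top\Omega^{-1}g}.\tag{2.6}$$
*In this case an estimator depending on $s$, $L$ and $\Omega$ attains $R$ without Assumption 2.*

The maximum in (2.6) is Donoho's (1994) minimax *linear* risk for estimating $g^\top c/\sqrt N$ from the single series $g/\sqrt N+F$. In that problem, nonlinear estimators can in general do better. In the panel they cannot, because the least favourable trend amplitudes can be made Gaussian across stations.

### 2.4 Further Discussions

*Number of factors.* The proof of Lemma A.2 shows that $\tilde YD$ has $d$ singular values of order $\sqrt{NT}$, and that the others are $O_P(\sqrt{NT/n})$. Counting those above $\sqrt{NT}\,n^{-1/4}$ therefore estimates $d$ consistently.

*Spatially dependent loadings.* Theorem 2.1.1 uses only that $E[\Gamma]=1\mu^\top$, $\|\operatorname{Cov}(\operatorname{vec}\Gamma)\|_2=O(1)$ and $\tilde\Gamma^\top\tilde\Gamma/N=I_d+O_P(N^{-1/2})$. The rate thus survives weak spatial dependence.

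*The threshold $\sqrt T$.* The exponent $1/2$ cannot be lowered in Theorem 2.2.3. Let $N\le T^a$ with $a<1/2$, let $\alpha<1/2$, and let the $\varepsilon_{it}$ be i.i.d. $N(0,1)$. Take the bump $\phi$ of (A.2), with $s=1$ and $H=\delta r_1$. The laws under $M=0$ and $M=1\phi^\top$ have Kullback–Leibler divergence at most $N\|\phi\|^2/2\le C\delta^3$. For small $\delta$, any interval valid at both arrays has length at least a multiple of $r_1$ under $M=0$, with probability bounded away from zero. However, $r_1/\rho_s\to\infty$ for large $s$.

## 3 Examples

Both examples have $d=1$, the number of factors that GLP find in each of their datasets.

**One shape of heterogeneity.** Let $M_i=g_0+a_ig$, where the $a_i$ have sample mean zero and sample variance one. Minimising (2.4) gives
$$V(M)=\frac{\mu^2(g^\top c)^2}{N+g^\top\Omega^{-1}g}.\tag{3.1}$$
Suppose that $g_0,g\in\mathcal B_1(L)$ and that $g^\top c$ stays away from zero. Under Assumption 2, $\hat\theta_*$ converges at the parametric rate $(N+T)^{-1/2}$, although both curves are unknown and only Lipschitz. A single station gives $T^{-1/3}$.

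**The worst Lipschitz trends.** Take one season, an i.i.d. Gaussian factor of variance $\omega$, dates converging to interior points, and $N=o(T)$. The maximiser in (2.6) is asymptotically a pair of opposite tents with slope $L$ and some height $x$. Then $g^\top c=2x$ and $\|g\|^2\sim4Tx^3/(3L)$. The best height satisfies $x^3=3NL\omega/(2T)$, so
$$R\sim\mu^2\left(\frac{16L^2\omega^2}{3NT^2}\right)^{1/3}.$$

## 4 Conclusion

When exposure to common weather varies randomly across stations, a larger network helps by averaging out smoothing bias. This gives a new minimax rate, an exact efficiency bound, and confidence intervals that adapt to smoothness. The results are asymptotic and concern balanced panels with $N=o(T^2)$, and the lower bounds assume Gaussian factors. We have not examined finite-sample performance. In an application, the main condition to defend is that the loadings are unrelated to the trends.

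## Appendix

We prove uniform statements by taking an arbitrary sequence of arrays in the class. Write
$$U=\tilde M+\tilde{\mathcal E},\qquad K=\tilde\Gamma^\top\hat\Gamma/N,\qquad\text{so that}\qquad\hat F=FK+U^\top\hat\Gamma/N.\tag{A.1}$$
We repeatedly use a consequence of Markov's inequality. If a centred random matrix $X$ has a bounded covariance operator and a fixed number of columns, and $Z$ is independent of $X$, then $\|Z^\top X\|=O_P(\|Z\|)$. This applies to $X=F$ and to $X=\tilde\Gamma$.

### A.1 Preliminary Lemmas

**Lemma A.1.**

1. *Let $A$ have rank $d$ and smallest nonzero singular value $\lambda$, and let $\|X\|_2\le\lambda/2$. The projections on the $d$ leading left singular vectors of $A$ and of $A+X$ differ by at most $2\|X\|_2/\lambda$ in spectral norm. The same holds for the right singular vectors.*
2. *If $\xi$ is a centred normal variable, then $E[b\wedge(\xi-x)^2]$ is minimised at $x=0$.*
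3. *Let $\xi\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $Ax=0$ with $x\ne0$. Then $\operatorname{Var}(l^\top\xi\mid A\xi)\ge(l^\top x)^2/(x^\top\Sigma^{-1}x)$.*

**Lemma A.2.** *Let Assumption 1 hold, with $N=o(T^2)$ and $M\in\mathcal M_1(L)$. After $\hat\Gamma$ is multiplied on the right by a suitable orthogonal matrix,*

1. *$K=I_d+O_P(n^{-1/2})$;*
2. *$\|Z^\top(\hat\Gamma-\tilde\Gamma)\|=o_P(\|Z\|)$ and $\|Z^\top\hat\Gamma\|=O_P(\|Z\|)$ for every sequence of $\mathcal E$-measurable matrices $Z$ with $N$ rows;*
3. *$\|\hat F-F\|=O_P(\sqrt{T/n})$ and $K\hat\mu-\bar\gamma=O_P(N^{-1/2})$. In particular, $\hat\mu\to_P\mu$.*

**Lemma A.3.** *Let $V(M,a)=\min_vQ(v,a)$ and $x=\tilde Mc$. Then $V(M,\cdot)$ is a quadratic form, and*
$$V(M,a)\asymp\|a\|^2\,x^\top(N^2I+\tilde M\tilde M^\top)^{-1}x,$$
*with constants depending only on the eigenvalue bounds for $\Omega$. Hence $V(M,\hat a)=(1+o_P(1))V(M)$ whenever $\hat a\to_P\mu$. These statements hold with any matrix in place of $\tilde M$. On $\mathcal M_1(L)$, we also have $V(M)\ge\|x\|^2/\{CN(N+T)\}$.*

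### A.2 Proofs

**Proof of Lemma A.1.** Parts 1 and 2 are due to Wedin (1972) and Anderson (1955). In part 3, the conditional variance equals $\min_u(l-A^\top u)^\top\Sigma(l-A^\top u)$. Apply the Cauchy–Schwarz inequality to $l^\top x=(l-A^\top u)^\top x$. ∎

**Proof of Lemma A.2.** (1). Write $\tilde YD=\tilde\Gamma G^\top+X$, with $G=D^\top F$ and $X=UD$. The Lipschitz condition gives $\|\tilde MD\|=O(\sqrt{N/T})$. Hence
$$\|X\|_2=O_P(\sqrt N+\sqrt T)=O_P(\sqrt{NT/n}).$$
Also $\tilde\Gamma^\top\tilde\Gamma/N=I_d+O_P(N^{-1/2})$, and $G^\top G/T\to_P\operatorname{Var}(f_t-f_{t-p})$, which is positive definite. The $d$ nonzero singular values of $\tilde\Gamma G^\top$ are therefore of exact order $\sqrt{NT}$. By Lemma A.1.1, a rotation achieves $\|\hat\Gamma-\tilde\Gamma\|=O_P(\sqrt{N/n})$, and part 1 follows.

(2). Let $\hat P$ project on the $d$ leading right singular vectors of $\tilde YD$, and put
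$$A=\hat PG(G^\top\hat PG)^{-1},\qquad A_0=G(G^\top G)^{-1}.$$
Lemma A.1.1 gives $\|A-A_0\|=O_P((nT)^{-1/2})$. The columns of $\tilde YDA=\tilde\Gamma+XA$ lie in the span of $\hat\Gamma$, and $\|XA\|=O_P(\sqrt{N/n})$. Therefore
$$\tilde\Gamma+XA=\hat\Gamma K_1,\qquad K_1=\hat\Gamma^\top(\tilde\Gamma+XA)/N=I_d+O_P(n^{-1/2}).$$
Since $F$ is independent of $(Z,X)$, we have $\|Z^\top XG\|=O_P(\|Z\|\|X\|_2)$. Splitting $A$ into $A_0$ and $A-A_0$ gives
$$\|Z^\top XA\|=\|Z\|\,\|X\|_2\,O_P\big(T^{-1}+(nT)^{-1/2}\big)=\|Z\|\,O_P(\sqrt N/n)=o_P(\|Z\|).$$
Part 2 now follows from $\hat\Gamma-\tilde\Gamma=\tilde\Gamma(K_1^{-1}-I)+XAK_1^{-1}$ and $\|Z^\top\tilde\Gamma\|=O_P(\|Z\|)$.

(3). Let $\Xi=U^\top\hat\Gamma/N$. Since $\|U\|=O_P(\sqrt{NT})$, part 2 with $Z=U$ gives $\|\Xi\|=O_P(\sqrt{T/N})$. Together with (A.1), this proves the bound on $\hat F-F$. Next,
$$\bar y=\hat FK^{-1}\bar\gamma+\bar m+\bar\varepsilon-\Xi K^{-1}\bar\gamma,$$
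where $\|D^\top\bar m\|=O(T^{-1/2})$ and $\|\bar\varepsilon\|=O_P(\sqrt{T/N})$. The singular values of $D^\top\hat F$ are of exact order $\sqrt T$. Thus $\hat\mu-K^{-1}\bar\gamma=O_P(T^{-1}+N^{-1/2})=O_P(N^{-1/2})$. ∎

**Proof of Lemma A.3.** The minimiser is linear in $a$, so the minimum is a quadratic form. Replacing $\Omega$ by the identity changes $Q$ by a bounded factor. The problem then splits into $d$ ridge regressions, whose minima sum to the displayed expression. Since $V(M,\cdot)^{1/2}$ is a seminorm and $\mu\ne0$, the claim about $\hat a$ follows. The last bound uses $\|\tilde M\|_2^2\le L^2NT$. ∎

**Proof of Lemma 2.1.** By (A.1), with $v=v(\hat\mu)$,
$$\hat\theta(v)-\theta=\bar m^\top(w-c)+\bar\varepsilon^\top w+w^\top F(\bar\gamma-K\hat\mu)+\langle FK,v\rangle-\frac1N\langle\hat\Gamma,U(w\hat\mu^\top-v)\rangle.$$
The first term is $O(r_s)$. The next two are $O_P(\|w\|/\sqrt N)=O_P(r_s)$, by Assumption 1.4 and Lemma A.2.3.

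Fix a unit vector $a$. Since $\|v(a)\|=O(\sigma)$, we have $\|F^\top v(a)\|=O_P(\sigma)$, and so
$$\langle FK,v(a)\rangle=\langle F,v(a)\rangle+o_P(\sigma).$$
The matrix
$$\frac1NU(wa^\top-v(a))-z(a)=\frac1N\tilde M(w-c)a^\top+\frac1N\tilde{\mathcal E}(wa^\top-v(a))$$
is $\mathcal E$-measurable. By (2.1) and Assumption 1.4, its norm is $O_P(r_s+\sigma/\sqrt N)$. Since $\|z(a)\|\le\sigma$, Lemma A.2.2 yields
$$\frac1N\langle\hat\Gamma,U(wa^\top-v(a))\rangle=\langle\tilde\Gamma,z(a)\rangle+o_P(\sigma)+O_P(r_s).$$
Apply these two expansions to a basis of $\mathbb R^d$. Linearity in $a$ and $\hat\mu\to_P\mu$ then give the stated expansion.

The columns of $z(\mu)$ sum to zero. Hence $\langle\tilde\Gamma,z(\mu)\rangle=\langle\Gamma,z(\mu)\rangle$ is centred, with variance $\|z(\mu)\|^2$. ∎

**Proof of Theorem 2.1.** (1). Take $v(a)=\psi a^\top$ in Lemma 2.1. If $N\le T$, then (2.1) and (2.2) give
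$$\sigma^2\le C\{(TH)^{-1}+H^{2s}/N\}=O(\rho_s^2).$$
If $N>T$, then $\sigma^2\le4L^2/N=O(\rho_s^2)$. Finally, $r_s=o(\rho_s)$. This calculation also shows that $V(M)=O(\rho_s^2)$ on $\mathcal M_s(L)$.

(2). Let $\varphi$ be smooth and supported in $(-c_0,c_0)$, with $\varphi(0)>0$ and $|\varphi^{(l)}|\le L$ for $0\le l\le s$. Put
$$\phi_t=H^s\varphi\big((\tau_t-\tau_{t_2})/H\big),\tag{A.2}$$
now with $H=\{N/(N+T)\}^{1/(2s+1)}$. Then
$$\phi\in\mathcal B_s(L),\qquad\|\phi\|^2\le CN,\qquad\phi^\top c=\varphi(0)\sqrt N\rho_s.$$
Use the prior $M=\xi\phi^\top$, where the $\xi_i$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. It is supported in $\mathcal M_s^\infty(L)$.

Condition on $(\Gamma,\mathcal E)$. With probability tending to one, $\|\Gamma\|^2\le CN$ and $\bar\gamma^\top\mu\ge\|\mu\|^2/2$. For $\beta=\delta\mu/\sqrt N$, consider the shift
$$(\xi,F)\mapsto(\xi+\Gamma\beta,\;F-\phi\beta^\top).$$
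It leaves $Y$ unchanged. It increases $\theta=\bar\xi\,\phi^\top c$ by at least $2\delta_0\rho_s$, where $\delta_0=\delta\|\mu\|^2\varphi(0)/4$.

Squared Hellinger distance is subadditive over independent coordinates, and the square root of the prior density has a square-integrable derivative. The squared Hellinger distance between the law of $(\xi,F)$ and its shift is therefore at most
$$C(\|\Gamma\beta\|^2+\|\phi\|^2\|\beta\|^2)\le C\delta^2.$$
Choose $\delta$ so that the total variation distance is at most $1/2$. The set of $(\xi,F)$ on which $|\check\theta-\theta|<\delta_0\rho_s$ is disjoint from its own shift. Its probability $P_0$ thus satisfies $2P_0-1/2\le1$, so $P_0\le3/4$. Averaging over $(\Gamma,\mathcal E)$ and bounding the prior average by the supremum proves the claim. ∎

**Proof of Corollary 2.1.** Lemma A.2 with $Z=e_i$ gives $\hat\gamma_i-\gamma_i\to_P0$. By (A.1), the remainder equals
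$$w_h^\top F(\gamma_i-K\hat\gamma_i)+\psi^\top FK\hat\gamma_i-\frac1N\hat\gamma_i^\top\hat\Gamma^\top U(w_h-\psi).$$
The first term is $o_P(\|w_h\|)$, and the second is $O_P(\rho_s)$. By Lemma A.2.2, the third is
$$O_P\big(\|U(w_h-\psi)\|/N\big)=O_P\big(\rho_s+(h^s+\|w_h\|)/\sqrt N\big).$$
It remains to note that $h^s=O((Th)^{-1/2})$ and $Th\rho_s^2=O(N^{-1/(2s+1)})$. ∎

**Proof of Theorem 2.2.** Let $P$ be the orthogonal projection of $\mathbb R^T$ for which $\mathbb S=\{v:Pv=v\}$. Its rank is $k\asymp T^{1/4}$. Put $\epsilon=n^{-1/4}$, $r=r_1$ and $\sigma=\sqrt V$. Assumption 2 gives
$$\epsilon\sqrt k\to0,\qquad\sqrt{k/N}=O(\epsilon),\qquad\|\tilde M(I-P)\|_2\le C\sqrt{NT}/k=o(N).\tag{A.3}$$

*Step 1: restricting to $\mathbb S$ costs nothing.* Let $v\in\mathbb S$, and fix a lag $u$. The shift of $v$ by $u$ dates agrees with a member of $\mathbb S$, except at no more than $|u|$ dates per block. Each value of $v$ is repeated of order $T/k$ times in its block. The shift is therefore within $C\sqrt{|u|k/T}\,\|v\|$ of $\mathbb S$. Since the autocovariances of $f_t$ are summable, $\|(I-P)\Omega P\|_2\to0$.

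Consequently $\langle Pv,\Omega Pv\rangle\le\langle v,\Omega v\rangle+o(\|v\|^2)$, uniformly over all $v\in\mathbb R^{T\times d}$. Together with (A.3), this gives $Q(Pv,a)\le(1+o(1))Q(v,a)$.

Let $v^\circ(a)$ minimise $Q(\cdot,a)$ over $\mathbb S$. It is nonrandom and linear in $a$, and $Q(v^\circ(a),a)=(1+o(1))V(M,a)$ uniformly in $a$. Put $z^\circ(a)=\tilde M(ca^\top-v^\circ(a))/N$. Lemmas 2.1 and A.3 give
$$\hat\theta(v^\circ(\hat\mu))-\theta=S+o_P(\sigma)+O_P(r),\qquad S=\langle F,v^\circ(\mu)\rangle-\langle\Gamma,z^\circ(\mu)\rangle,\tag{A.4}$$
with $E[S]=0$ and $E[S^2]=(1+o(1))V$.

*Step 2: errors in the criterion.* By Assumption 1.3, each sample autocovariance of $F$ has mean squared error $O(1/T)$, uniformly over lags up to $\ell$. By Lemma A.2.3, replacing $F$ with $\hat F$ changes them all by $O_P(n^{-1/2})$, uniformly. The taper contributes a total bias of $O(1/\ell)$. Summing over lags gives
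$$\|\hat\Omega-\Omega\|_2=O_P(\ell n^{-1/2}+\ell^{-1})=O_P(\epsilon).\tag{A.5}$$

Let $W=\tilde Y-\tilde M=\tilde\Gamma F^\top+\tilde{\mathcal E}$. For nonrandom $A$,
$$E\langle\tilde\Gamma F^\top,A\rangle^2\le E\|AF\|^2\le C\|A\|^2.$$
Thus $W$ is centred and has a bounded covariance operator. Summing over pairs of columns shows that $\|A^\top WB\|=O_P(\|A\|\|B\|)$ for nonrandom $A$ and $B$.

Write $v^\circ$ and $z^\circ$ for their values at $\hat\mu$. Both have norm $O_P(\sigma)$. Let $\Pi$ project on the column space of $\tilde MP$, so that $\|\Pi\|\le\sqrt k$. Define
$$\zeta=\frac1N\tilde Y(w\hat\mu^\top-v^\circ)-z^\circ=\frac1N\tilde M(w-c)\hat\mu^\top+\frac1NW(w\hat\mu^\top-v^\circ).$$
The first term on the right has norm $O_P(r/\sqrt N)$. The matrix $w\hat\mu^\top-v^\circ$ is a combination, with $O_P(1)$ coefficients, of $d$ nonrandom matrices of norm $O(\sqrt Nr+\sigma)$. Hence
$$\frac{\|WP\|}N=O_P\Big(\sqrt{\frac kN}\Big),\qquad\|\zeta\|=O_P\Big(r+\frac\sigma{\sqrt N}\Big),\qquad\|\Pi\zeta\|=O_P\big(\epsilon(r+\sigma)\big).\tag{A.6}$$

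*Step 3: the effect of estimating $v$.* Put $\Delta=\hat v-v^\circ\in\mathbb S$ and $|\Delta|_*^2=\|\Delta\|^2+\|\tilde M\Delta\|^2/N^2$. Subtracting the first-order conditions for $\hat v$ and $v^\circ$, both taken in the direction $\Delta$, gives
$$\langle\Delta,\hat\Omega\Delta\rangle+\frac{\|\tilde Y\Delta\|^2}{N^2}=\langle\Delta,(\Omega-\hat\Omega)v^\circ\rangle+\frac{\langle W\Delta,z^\circ+\zeta\rangle}N+\frac{\langle\tilde M\Delta,\Pi\zeta\rangle}N.$$
By (A.5) and (A.6), the left side is at least $|\Delta|_*^2/C$ with probability tending to one. The right side is $|\Delta|_*\,O_P(\epsilon(\sigma+r))$. Thus $|\Delta|_*=O_P(\epsilon(\sigma+r))$.

Lemma A.2.2 gives $\|\Pi\hat\Gamma\|=O_P(\sqrt k)$. Therefore
$$|\hat\theta(\hat v)-\hat\theta(v^\circ)|=\frac{|\langle\hat\Gamma,\tilde Y\Delta\rangle|}N\le\Big(\|\Pi\hat\Gamma\|+\frac{\|\hat\Gamma\|\|WP\|}N\Big)|\Delta|_*=O_P\big(\epsilon\sqrt k(\sigma+r)\big).$$
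This is $o_P(\sigma+r)$, so (A.4) proves the expansion of $\hat\theta_*$.

Next, $\hat V^{1/2}$ is the norm of the pair
$$\big(\hat\Omega^{1/2}(v^\circ+\Delta),\ z^\circ+\zeta-\tilde Y\Delta/N\big).$$
By the same bounds, it equals $Q(v^\circ,\hat\mu)^{1/2}+o_P(\sigma)+O_P(r)$. Step 1 and Lemma A.3 complete part 1.

*Step 4: normality.* In part 2 we have $r=o(\sigma)$, so it suffices to show that $S/\sigma\to_DN(0,1)$. The variable $S$ is a weighted sum of the independent vectors $\eta_t$ and $\gamma_i-\mu$, which come from two fixed laws. Its squared weights sum to $O(\sigma^2)$. Lindeberg's condition therefore holds if the largest weight is $o(\sigma)$.

Every row of $v^\circ(\mu)\in\mathbb S$ has norm $O(\sigma\sqrt{k/T})$. Since $\sum_u\|\Psi_u\|<\infty$, so does the weight on each $\eta_t$. On $\mathcal M_1^\infty(L)$, the entries of $\tilde M$ are bounded by $2L$. Every row of $z^\circ(\mu)$ thus has norm at most $C(1+\sqrt T\sigma)/N$. This is $o(\sigma)$, because $1/N=O(r)$ and $\sqrt T/N\to0$.

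*Step 5: the interval.* Assumption 2 gives $r=o(\nu)$ and $\nu=o((N+T)^{-1/2})$. Every sequence of arrays has a subsequence on which $\sigma/\nu$ either tends to zero or stays away from zero.

In the first case, $\hat\theta_*-\theta=o_P(\nu)$, and coverage tends to one. In the second, part 2 applies, and coverage is at least $1-\alpha+o(1)$. Finally, the length is $O_P(\sigma+\nu)$. This is $O_P(\rho_s)$ on $\mathcal M_s(L)$, since $\sigma=O(\rho_s)$ there and $\rho_s\ge(N+T)^{-1/2}$. ∎

**Proof of Theorem 2.3.** Let $v_0$ minimise $Q(\cdot,\mu)$ at $M_0$. Let $B$ be an $N\times d$ matrix with orthonormal columns whose span contains the columns of $\tilde M_0(c\mu^\top-v_0)$. For $\delta\in(0,1)$, put
$$\Phi=(1-\delta)\frac{B^\top\tilde M_0}{\sqrt N},\qquad V_\Phi(a)=\min_v\Big\{\langle v,\Omega v\rangle+\frac1N\|\Phi(ca^\top-v)\|^2\Big\}.$$
At $\delta=0$ and $a=\mu$, this convex criterion has the same value and gradient at $v_0$ as $Q(\cdot,\mu)$. Hence $V_\Phi(\mu)\ge(1-\delta)^2V(M_0)$.

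Fix $\kappa>0$. Use the prior $M=1\bar m_0^\top+Z\Phi$, where the $d$ columns of $Z$ are independent $N(0,I+\kappa11^\top/N)$. Since $Z^\top Z/N\to_PI_d$, we have $M\in\mathcal N(M_0)$ with probability tending to one.

Condition on $(\Gamma,\mathcal E)$. Both $Y$ and $\theta$ are affine in the Gaussian pair $(Z,F)$, so the posterior of $\theta$ is normal. To bound its variance, let $v$ attain $V_\Phi(\bar\gamma)$, and put $\Lambda=\Phi(c\bar\gamma^\top-v)/N$. The first-order condition is $\Omega v=\Phi^\top\Lambda$.

Shifting $(Z,F)$ by $(\Gamma\Lambda^\top,-\Phi^\top\Lambda)$ leaves $Y$ unchanged. It increases $\theta$ by
$$\langle\Lambda,\Phi c\bar\gamma^\top\rangle=N\|\Lambda\|^2+\langle v,\Omega v\rangle=V_\Phi(\bar\gamma).$$
In the inverse covariance of $(Z,F)$, the shift has squared length
$$\|\tilde\Gamma\Lambda^\top\|^2+\frac{N\|\Lambda\bar\gamma\|^2}{1+\kappa}+\langle v,\Omega v\rangle\le\Big(1+\frac{\|\mu\|^2}\kappa+o_P(1)\Big)V_\Phi(\bar\gamma).$$
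By Lemmas A.1.3 and A.3, the posterior variance is at least $(\chi-o_P(1))V(M_0)$, where $\chi=(1-\delta)^2/(1+\|\mu\|^2/\kappa)$.

By Lemma A.1.2, the truncated Bayes risk of any estimator is at least $E[b\wedge\chi\xi^2]-o(1)$, with $\xi\sim N(0,1)$. Prior mass outside $\mathcal N(M_0)$ contributes $o(1)$, because the loss is bounded. Letting $\delta\to0$, $\kappa\to\infty$ and $b\to\infty$ proves the lower bound.

For attainment, note that $\mathcal N(M_0)\subset\mathcal M_1(2L)$ and that $V(M)\le V(M_0)$ on $\mathcal N(M_0)$. Theorem 2.2.1 then gives
$$\hat\theta_*-\theta=S+o_P\big(V(M_0)^{1/2}\big),\qquad E[S^2]\le(1+o(1))V(M_0).$$
The function $x\mapsto b\wedge x^2$ is bounded and Lipschitz, so $\limsup\mathcal R_b(\hat\theta_*)\le1$. ∎

**Proof of Corollary 2.2.** (1). The proof of Theorem 2.1 shows that $R=O(\rho_s^2)$. For the reverse bound, take $M=\xi\phi^\top$, with $1^\top\xi=0$, $\|\xi\|^2=N$ and $\phi$ as in that proof. Lemma A.3 gives
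$$V(M)\asymp\frac{(\phi^\top c)^2}{N+\|\phi\|^2}\asymp\rho_s^2.$$

Choose $M_0\in\mathcal M_s(L)$ with $V(M_0)/R\to1$. Then $V(\tilde M_0)=V(M_0)$ and $\mathcal N(\tilde M_0)\subset\mathcal M_s(L)$, so Theorem 2.3 gives the lower bound. Under Assumption 2, $r_1=o(\rho_s)$. Attainment then follows from Theorem 2.2.1, as in the preceding proof.

(2). We use the hardest-subfamily argument of Donoho (1994). Let $g_*$ maximise the ratio in (2.6), with $g_*^\top c>0$, and call the maximum $R_0$. By (3.1), $R\ge\mu^2R_0$. Put
$$q=g_*^\top\Omega^{-1}g_*,\qquad\lambda=\frac{g_*^\top c}{N+q},\qquad\psi_*=\lambda\Omega^{-1}g_*.$$
The gradient of the ratio at $g_*$ is $2\lambda(c-\psi_*)$. Since $\mathcal B_s(L)$ is convex and symmetric, every $g\in\mathcal B_s(L)$ satisfies
$$|g^\top(c-\psi_*)|\le g_*^\top(c-\psi_*)=\lambda N.$$
By (2.1), $Q(\psi_*,1)\le\lambda^2q+\lambda^2N=R_0$ throughout $\mathcal M_s(L)$. Hence $R=\mu^2R_0$. Lemma 2.1 with $v(a)=\psi_*a$, together with $r_s=o(\rho_s)$, shows that $\hat\theta(\psi_*\hat\mu)$ attains $R$. ∎
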